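# Capacity without Margin: Cones and Boxes Represent Every DAG in O(n/log n) Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cones and boxes outperform vectors at representing directed graphs in low dimensions, but their advantage has been observed to fade as the dimension grows. Existing theory points the same way, since the known worst-case bounds for vectors, cones and boxes are all linear in the number of nodes $n$. We show that regions in fact have asymptotically more capacity than vectors in high dimensions. Every DAG is represented exactly by thresholding a probabilistic order embedding of dimension $(3/4+o(1))\,n/\log_2 n$ with $O(\log n)$-bit coordinates. This dimension is optimal within a factor $3/2+o(1)$. The worst-case dimension of order embeddings and of box embeddings is also $\Theta(n/\log n)$. With as many parameters, vector models do no better than a trivial baseline on a random DAG. We then prove that the standard training losses do not register this extra capacity. In $o(n)$ dimensions, no cone or hard box embedding of a random DAG has a loss appreciably below chance, even when it reconstructs the graph perfectly.

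## 1 Introduction

Region-based models represent each node of a directed graph by a cone [17, 24] or a box [25], and score an edge by how nearly one region contains another. Boratko et al. [7] compared their capacity with that of vector models. They trained each model with a cross-entropy or margin loss, and evaluated it by F1 at the best global threshold. In their experiments, standard region models led in low dimensions and gained less than vectors from added dimensions.

They also proved that boxes can represent any DAG. Their proof starts from a boxicity representation, which gives dimension $\lfloor n/2\rfloor+1$ in the worst case. This route cannot give a sublinear bound, because almost all graphs have linear boxicity [1]. Exact cone containment [12] and inner products [3, 15] also require linear dimension.

Two questions arise from this setup. The first is *whether the advantage of regions over vectors is confined to low dimensions*. The second is *whether the capacity measured at the best threshold is the same as the capacity measured by the training loss*. We answer both in the negative. The table gives the dimension each model needs on a random DAG, and its upper bounds hold for every DAG.

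| Model | Exact fit at the best threshold | Loss a constant below chance |
|---|---|---|
| Vectors (known) | $\Theta(n)$ | $\Theta(n)$ |
| Probabilistic order embeddings | $\Theta(n/\log n)$ | $\Omega(n)$ |
| Order embeddings | $\Theta(n/\log n)$ | $\Omega(n)$ |
| Boxes | $\Theta(n/\log n)$ | $\Theta(n)$ |

Our contributions fall into three groups.

**Construction (§3).** We store a node's neighborhood in the order of its coordinates, so that each coordinate carries $\Theta(\log n)$ edge decisions.

**Capacity (§4).** We prove that

- every DAG has a probabilistic order embedding, and hence a box embedding, of dimension $(3/4+o(1))\,n/\log n$ (Theorem 1);
- every DAG has an order embedding of dimension $O(n/\log n)$ (Theorem 2);
- these bounds are tight up to constant factors (Theorem 3);
- $O(n)$ bits per node suffice in Theorem 1, which is optimal (Proposition 2).

**Objectives (§5).** We prove that

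- in $o(n)$ dimensions, no continuous function of the predicted probability correlates with the edges of a random DAG (Theorem 4);
- in $n$ dimensions, boxes drive the cross-entropy to zero on every DAG (Proposition 3).

## 2 Background: Thresholded Embeddings

Let $G=(V,E)$ be a simple directed graph on $n$ nodes. An embedding with energy $\mathrm E$ *represents* $G$ if there is a threshold $\tau$ such that, for all $i\ne j$,
$$(i,j)\in E\iff \mathrm E(i,j)\le\tau .$$
After raising $\tau$ slightly, we may assume that no energy equals $\tau$.

We number the nodes of a DAG $1,\dots,n$ in topological order, and call $(i,j)$ a *forward pair* if $i<j$. We put $A_{ij}=A_{ji}=1$ if $i$ and $j$ are adjacent, and $A_{ij}=A_{ji}=-1$ otherwise. In the *random DAG* $\mathbf G_n$, each forward pair is an edge independently with probability $1/2$. We write $\log$ for $\log_2$, $z_+$ for $\max(z,0)$, and $\mathbf 1$ for the all-ones vector.

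### 2.1 Vectors

A *vector model* of dimension $d$ assigns $u_i,v_i\in\mathbb R^d$ to each node, and gives the pair $(i,j)$ probability $\mathrm{sigmoid}(u_i\cdot v_j)$. Its energy is the negative logarithm of this probability. The SIM, BILINEAR and COMPLEX models of [7] with $d$ real parameters per node are special cases.

### 2.2 Cones

For $x,y\in\mathbb R^d$, let
$$D_p(x,y)=\sum_{k=1}^d (x_k-y_k)_+^p .$$
Given $\phi:V\to\mathbb R^d$, probabilistic order embeddings (POE) [17] use the energy $D_1(\phi(i),\phi(j))$. Order embeddings (OE) [24] use $D_2(\phi(i),\phi(j))$. Both energies add when coordinates are concatenated, and both vanish when $\phi(i)\le\phi(j)$ coordinatewise.

### 2.3 Boxes

A box embedding [25] assigns to each node an axis-parallel box of positive volume in $\mathbb R^d$, with energy
$$\mathrm E(i,j)=-\ln\frac{\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))}{\mathrm{Vol}(\mathrm{Box}(j))}.$$
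The boxes
$$\mathrm{Box}(i)=\prod_k\,[0,e^{-\phi(i)_k}]\tag{1}$$
reproduce the POE energy of $\phi$, so upper bounds for POE apply to boxes.

The energies of Gumbel boxes [10] and of T-BOX [7] converge to the box energy as the temperatures tend to zero. Our dimension upper bounds therefore hold for these smoothed models too. Our lower bounds for boxes concern the hard model defined here.

## 3 Encoding Neighborhoods as Permutations

We begin with the pairs between two sets $L$ and $R$, and allow each node of $R$ its own threshold.

**Lemma 1.** *Let $b$ be sufficiently large, $|R|=b$, $|L|\le b^2$, and $A\in\{\pm1\}^{L\times R}$.*

*(a) For some $d\le(3/2+o(1))\,b/\log b$, there are $x_i,y_j\in\{0,\dots,b\}^d$ and integers $c_j$ such that*
$$D_1(x_i,y_j)=c_j-A_{ij}\qquad(i\in L,\ j\in R).\tag{2}$$

*(b) For some $d=O(b/\log b)$, there are $x_i,y_j\in\mathbb R^d$ and reals $c_j$ such that $A_{ij}\,(c_j-D_2(x_i,y_j))>0$ for all $i\in L$ and $j\in R$.*

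*Proof Sketch.* Divide $R$ into levels, and place level $t$ near the point $4t\mathbf 1$. Each coordinate has a fixed *type*, which specifies a small displacement for every node of a level.

All the vectors $x_i$ are permutations of a single vector. The main term of $D_1(x_i,y_j)$ is therefore independent of $i$. The remainder is a sum over the types of the coordinates that $x_i$ places at or above the level of $j$. We choose the permutation so that the types at each level add up to the difference between consecutive pieces of row $i$ of $A$. The sum then telescopes to $A_{ij}$.

A random mask ensures that all rows need nearly the same supply of types. The constant $3/2$ is the entropy of the difference of two random signs. For $D_2$ we use second differences. The full proof is in Appendix A.

We call nonnegative integer vectors satisfying (2) a *code* for $(L,R)$. There is always a *trivial code* of dimension $|R|$:
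$$x_i=(1-A_{ij})_{j\in R},\qquad y_j=2\cdot\mathbf 1-2e_j .$$
It also satisfies the inequality in (b), with $c_j=1$.

## 4 Theoretical Analysis

### 4.1 Representational Capacity

**Theorem 1.** *Every DAG on $n$ nodes is represented by a probabilistic order embedding, and hence by a box embedding, of dimension at most*
$$\left(\frac34+o(1)\right)\frac{n}{\log n}.$$
*The coordinates and threshold of the probabilistic order embedding can be taken to be nonnegative integers bounded by $n^{O(1)}$.*

*Proof Sketch.* A code controls the energies between $L$ and $R$, but it also creates uncontrolled energies inside each set. We cut the topological order into polylogarithmically many blocks and run many codes side by side in shared coordinates.

The interference between different codes is a function of the source plus a function of the target, and a few extra coordinates remove it. Pairs within a block are decided at a larger scale, using $o(n/\log n)$ coordinates shared by all blocks. Each node stores only about half of its adjacencies, which turns $3/2$ into $3/4$. See Appendix B.

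**Theorem 2.** *Every DAG on $n$ nodes is represented by an order embedding of dimension $O(n/\log n)$.*

*Proof Sketch.* Represent the two halves of the topological order recursively in shared coordinates. Then add the vectors of Lemma 1(b) at a scale too small to disturb either half. See Appendix C.

Neither theorem requires transitivity. Both constructions put every backward pair above the threshold, so the asymmetrization rule of [7, 25] leaves the represented graph unchanged.

### 4.2 Lower Bounds

**Theorem 3.** *With probability $1-o(1)$, representing $\mathbf G_n$ requires dimension at least $(1/2-o(1))\,n/\log n$ for POE and OE, and at least $(1/8-o(1))\,n/\log n$ for boxes.*

The proof counts sign patterns, following Alon, Frankl and Rödl [3]. Their method also gives the following standard bound for vectors, which we record for comparison.

**Proposition 1.** *Let $d=o(n)$. With probability $1-o(1)$, every $d$-dimensional vector model has F1 at most $2/3+o(1)$ on $\mathbf G_n$, at every threshold.*

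Both proofs are in Appendix D. Predicting every forward pair already gives F1 equal to $2/3+o(1)$. Thus, with a suitable budget of $O(n/\log n)$ parameters per node, all three region models fit $\mathbf G_n$ perfectly while vectors remain at the baseline.

### 4.3 Precision

The construction in [7] uses $O(D(\Delta+2)\log^2 n)$ bits per box, where $D$ is the depth and $\Delta$ is the maximum degree. For deep, dense DAGs this bound is of order $n^2\log^2 n$. Theorem 1 reduces the number of bits along with the dimension.

**Proposition 2.** *The cone and box embeddings of Theorem 1 can be stored with $O(\log n)$ bits per coordinate, and so with $O(n)$ bits per node. Any encoding of all DAGs needs $\Omega(n)$ bits per node.*

The proof is in Appendix B.3.

## 5 Objectives for Learning

The evaluation in [7] applies a discontinuous threshold to the energy, while training uses continuous functions of it. We show that this distinction changes the required dimension by an unbounded factor. Write $P_{ij}=e^{-\mathrm E(i,j)}\in[0,1]$.

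**Theorem 4.** *Let $d=o(n)$, and fix a continuous function $f:[0,1]\to\mathbb R$. For the random DAG $\mathbf G_n$,*
$$\sup\ \frac1{n^2}\Big|\sum_{i<j}A_{ij}\,f(P_{ij})\Big|\longrightarrow0\quad\text{in probability},$$
*where the supremum is over all POE, OE and box embeddings of dimension $d$.*

The counting argument of §4.2 gives nothing once $d$ exceeds a constant multiple of $n/\log n$, so a different bound is needed. Let $\mathcal H_d$ be the family of *dominance relations*
$$\{(i,j)\in[n]^2:\ \alpha_{ik}\le\beta_{jk}\text{ for all }k\in[d]\},\qquad \alpha,\beta\in\mathbb R^{n\times d}.$$

**Lemma 2.** *As a family of subsets of $[n]^2$, $\mathcal H_d$ has VC dimension at most $120\,nd$.*

The general bound for intersections of $d$ classes gives $O(nd\log d)$ [6]. Removing this logarithm is what allows Theorem 4 to cover all $d=o(n)$.

*Proof Sketch for Theorem 4.* In all three models, the matrix $P$ is an average of indicator matrices of members of $\mathcal H_{2d}$. By Lemma 2 this family has $2^{o(n^2)}$ members, so none of them correlates with $A$. The same holds for entrywise powers of $P$, and polynomial approximation handles $f$. Appendix E proves all the results of this section.

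**Corollary 1.** *Let $d=o(n)$. With probability $1-o(1)$, the following hold for all $d$-dimensional embeddings of $\mathbf G_n$, with losses averaged over forward pairs.*

1. *Every POE or box embedding has binary cross-entropy at least $\ln2-o(1)$.*
2. *Every order embedding has margin loss at least $(1/2-o(1))\gamma$. This loss [24] charges $\mathrm E$ on edges and $(\gamma-\mathrm E)_+$ on non-edges.*
3. *If a POE or OE represents $\mathbf G_n$ with threshold $\tau>0$, then all but $o(n^2)$ forward pairs have energy $(1\pm o(1))\tau$.*

The values $\ln 2$ and $\gamma/2$ are those of a constant prediction. Part 3 shows that the vanishing relative margin of our constructions is unavoidable. For boxes, the range $d=o(n)$ is sharp.

**Proposition 3.** *Every DAG on $n$ nodes has $n$-dimensional box embeddings whose cross-entropy on every pair is arbitrarily small.*

## 6 Related Work

**Region-Based Embeddings.** The closest work is [7], whose box construction rests on Roberts' bound for boxicity [19]. Hiraguchi's theorem [16] gives the analogous bound of $n/2$ for representing a partial order by cone containment. Smaller bounds are known for bounded degree [21], but both parameters are linear on dense random instances [1, 12]. Lemma 2 strengthens those linear lower bounds from exact representation to any constant correlation. Zhang et al. [27] extend box embeddings to graphs with cycles.

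**Vector Embeddings.** Bhattacharjee and Dasgupta [5] relate the dimension of similarity embeddings to sign rank. Gokhale et al. [15] give compact inner-product embeddings of structured hierarchies, and an $\Omega(n)$ bound for general ones. Theorem 1 shows that cones and boxes escape this bound. Much larger separations between inner products and other scoring rules are known on specially constructed instances [2, 8]. Our separation holds on a random DAG.

**Information in Orderings.** Stearns [22] and Erdős and Moser [13] showed that $\Theta(n/\log n)$ voters are necessary and sufficient to produce every majority tournament. This is the closest combinatorial precedent for our rate. Logarithmically many bits per parameter also appear in the VC dimension of threshold networks [18] and of boxes on a torus [14]. The additional difficulty here is that each hinge term is nonnegative and changes the energy of every pair on one side of it. Our splitting of differences into types is a form of Tunstall coding [23].

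**Margins and Capacity.** That margins can reduce the capacity of a real-valued class is a familiar theme in learning theory [4]. The proof of Lemma 2 adapts Chow's argument that a threshold function is determined by its first moments [9]. For general classes, the logarithm that Lemma 2 removes is necessary [11].

## 7 Conclusion

The worst-case dimension of order, probabilistic order and box embeddings of DAGs is $\Theta(n/\log n)$, a logarithmic factor below that of vectors. On a random DAG, this gain is visible to a tuned threshold but not to the unweighted training losses.

Our results are asymptotic, and we make no claim about the graph sizes used in the experiments of [7]. The leading constant for POE lies between $1/2$ and $3/4$ and remains undetermined. We also leave open whether the lower bounds extend to smoothed boxes, and whether a reweighted objective can reach the extra capacity.

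## References

[1] A. Adiga, L. S. Chandran, N. Sivadasan. Lower bounds for boxicity. *Combinatorica*, 2014.

[2] M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

[3] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[4] P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.

[5] R. Bhattacharjee, S. Dasgupta. What relations are reliably embeddable in Euclidean space? *ALT*, 2020.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[7] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. Clarkson, A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

[8] A. Chattopadhyay, N. Mande. Weights at the bottom matter when the top is heavy. arXiv:1705.02397, 2017.

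[9] C. K. Chow. On the characterization of threshold functions. *Symp. Switching Circuit Theory and Logical Design*, 1961.

[10] S. S. Dasgupta, M. Boratko, D. Zhang, L. Vilnis, X. Li, A. McCallum. Improving local identifiability in probabilistic box embeddings. *NeurIPS*, 2020.

[11] D. Eisenstat, D. Angluin. The VC dimension of k-fold union. *Inf. Process. Lett.*, 2007.

[12] P. Erdős, H. Kierstead, W. Trotter. The dimension of random ordered sets. *Random Structures & Algorithms*, 1991.

[13] P. Erdős, L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[14] P. Gillibert, T. Lachmann, C. Müllner. The VC-dimension of axis-parallel boxes on the torus. *J. Complexity*, 2022.

[15] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[16] T. Hiraguchi. On the dimension of partially ordered sets. *Sci. Rep. Kanazawa Univ.*, 1951.

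[17] A. Lai, J. Hockenmaier. Learning to predict denotational probabilities for modeling entailment. *EACL*, 2017.

[18] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.

[19] F. Roberts. On the boxicity and cubicity of a graph. *Recent Progress in Combinatorics*, 1969.

[20] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[21] A. Scott, D. Wood. Better bounds for poset dimension and boxicity. *Trans. AMS*, 2020.

[22] R. Stearns. The voting problem. *Amer. Math. Monthly*, 1959.

[23] B. Tunstall. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Tech, 1967.

[24] I. Vendrov, R. Kiros, S. Fidler, R. Urtasun. Order-embeddings of images and language. *ICLR*, 2016.

[25] L. Vilnis, X. Li, S. Murty, A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. *ACL*, 2018.

[26] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

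[27] D. Zhang, M. Boratko, C. Musco, A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

## A Proof: Permutation Codes

We prove both parts of Lemma 1 together, with $p=1$ for (a) and $p=2$ for (b). Put $\ell=\log b$ and $\eta=1/\ell$. Let
$$H=\lceil\ell^4\rceil\ \text{ if }p=1,\qquad H=\lfloor\tfrac12\log_5b\rfloor\ \text{ if }p=2,\qquad m=\lceil b/H\rceil .$$
Identify $R$ with a subset of $[m]\times[H]$. Extend every row of $A$ to $[m+p]\times[H]$ by entries $+1$.

**Masks and steps.** Choose independent uniform signs $\xi_{t,r}$ for $(t,r)\in[m+p]\times[H]$. For each $i\in L$, define $z^i_t\in\{\pm1\}^H$ by $z^i_{t,r}=\xi_{t,r}A_{i,(t,r)}$. For $s\in[m]$, define the *step*
$$a^i_s=z^i_s-z^i_{s+1}\ \text{ if }p=1,\qquad a^i_s=z^i_s-2z^i_{s+1}+z^i_{s+2}\ \text{ if }p=2.$$
For fixed $i$, the entries of $z^i$ are independent uniform signs. Hence the distribution of the steps does not depend on $i$, and the steps with $s$ in one residue class modulo $p+1$ are independent. For $t>m$, the vector $z^i_t=\xi_t$ is the same for every $i$.

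**Types.** We define a set $\Theta\subset\mathbb Z^H$ of *types* and an integer $w$, and write every *admissible* step in a fixed way as a sum of exactly $w$ types.

For $p=2$, every step is admissible, $w=1$, and $\Theta=\{0,\pm2,\pm4\}^H$. Then $|\Theta|\le\sqrt b$ and $mw=O(b/\ell)$.

For $p=1$, steps lie in $\{0,\pm2\}^H$. A step is admissible if it has at most $(1/2+\eta)H$ nonzero entries. By Hoeffding's inequality, a given step is inadmissible with probability at most $e^{-2\eta^2H}\le e^{-2\ell^2}$. There are at most $b^3$ steps, so all are admissible with probability $1-o(1)$.

Give a zero entry cost $1$ and a nonzero entry cost $2$, and let $h=\lfloor\ell-20\log\ell\rfloor$. A type is a vector in $\{0,\pm2\}^H$ that vanishes outside an interval of positions whose total cost is at most $h$. The number $N_c$ of strings of cost $c$ satisfies $N_0=N_1=1$ and $N_c=N_{c-1}+2N_{c-2}$, so $N_c\le2^c$. Therefore
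$$|\Theta|\le H2^{h+1}=O(b/\ell^{16}).$$

An admissible step has total cost at most $(3/2+\eta)H$. Cut it greedily into intervals of cost at most $h$. Every interval but the last has cost at least $h-1$. After padding with zero vectors, the step is a sum of exactly
$$w=\left\lceil\frac{(3/2+\eta)H}{h-1}\right\rceil+1$$
types. Thus $mw=(3/2+o(1))\,b/\ell$ and $w=O(\ell^3)$.

**Supply of types.** Let $X$ be a sum of independent variables in $[0,w]$, with mean $\mu$. Markov's inequality applied to $(1+\eta)^{X/w}$ gives the Chernoff bound
$$\Pr[X\ge(1+\eta)\mu+\lambda]\le e^{-\eta\lambda/(2w)} .$$
Let $X_{i,\theta}$ count the uses of type $\theta$ in the admissible steps of row $i$. Its mean $\mu_\theta$ does not depend on $i$, and $\sum_\theta\mu_\theta\le mw$.

Apply the bound with $\lambda=w\ell^3$ to each row, each type and each residue class of $s$. There are at most $3b^3$ events, each of probability at most $e^{-\ell^2/2}$. We can therefore fix $\xi$ so that all steps are admissible and
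$$X_{i,\theta}\le d_\theta:=\lceil(1+\eta)\mu_\theta+3w\ell^3\rceil\qquad\text{for all }i,\theta .$$

Create $d_\theta$ coordinates of each type $\theta$, and let $\theta(k)$ be the type of coordinate $k$. The dimension is at most
$$(1+\eta)mw+|\Theta|(3w\ell^3+1)=(1+\eta)mw+o(b/\ell),$$
as required in both cases. For each row $i$, assign $w$ coordinates to each level $s\in[m]$, so that their types sum to $a^i_s$ and no coordinate is assigned twice. This is possible because $X_{i,\theta}\le d_\theta$.

**Vectors for $p=1$.** Let $x_{ik}=4s+2$ if row $i$ assigns $k$ to level $s$, and let $x_{ik}=0$ if $k$ is unassigned. For $j=(t,r)$, let
$$y_{jk}=4t+\xi_{t,r}\,\theta(k)_r\in[4t-2,\,4t+2].$$
All entries lie in $\{0,\dots,4m+2\}$, and $4m+2\le b$.

Unassigned coordinates and coordinates at levels $s<t$ have $x_{ik}\le y_{jk}$. Coordinates at levels $s\ge t$ have $x_{ik}\ge y_{jk}$. Hence
$$
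\begin{aligned}
D_1(x_i,y_j)&=w\sum_{s=t}^m\big(4(s-t)+2\big)-\xi_{t,r}\sum_{s=t}^m a^i_{s,r}\\
&=w\sum_{s=t}^m\big(4(s-t)+2\big)+\xi_{t,r}\,\xi_{m+1,r}-A_{ij}.
\end{aligned}
$$
Only the last term depends on $i$, which proves (a).

**Vectors for $p=2$.** Let $x_{ik}=s+1$ if row $i$ assigns $k$ to level $s$, and let $x_{ik}=0$ otherwise. For $j=(t,r)$, let $y_{jk}=t+\varepsilon\,\xi_{t,r}\theta(k)_r$. As $\varepsilon\to0^+$, with everything else fixed,
$$D_2(x_i,y_j)=\sum_{s=t}^m(s+1-t)^2-2\varepsilon\,\xi_{t,r}\sum_{s=t}^m(s+1-t)\,a^i_{s,r}+O(\varepsilon^2).$$
Summation by parts gives
$$\sum_{s=t}^m(s+1-t)\,a^i_s=z^i_t-(m-t+2)\,\xi_{m+1}+(m-t+1)\,\xi_{m+2}.$$
So $D_2(x_i,y_j)=c_j-2\varepsilon A_{ij}+O(\varepsilon^2)$, where $c_j$ depends on $\varepsilon$ but not on $i$. A sufficiently small $\varepsilon$ proves (b). ∎

## B Proof: Probabilistic Order Embeddings of All DAGs

A *forward representation* of an ordered node set $W$ consists of nonnegative integer vectors $\phi(i)$ and an integer $\tau\ge1$ such that
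$$A_{ij}\big(\tau-D_1(\phi(i),\phi(j))\big)\ge1\qquad\text{for all }i<j\text{ in }W.$$
Its *size* is the maximum of $\tau$ and all coordinates. Forward representations restrict to subsets, so we may pad $W$ with isolated nodes.

### B.1 Merging Blocks

Suppose $W$ is divided into consecutive *blocks*, and each block into consecutive *cells*. A forward pair is *crossing* if its nodes lie in different blocks.

- A *job* is a pair $(L,R)$, where $L$ is a union of cells of one block and $R$ is a union of cells of another. Either block may come first.
- A *round* is a set of jobs on pairwise disjoint node sets.
- A *schedule* is a list of rounds in which the two nodes of each crossing pair share exactly one job.

**Lemma 3.** *Suppose there are $q$ cells and a schedule with $\rho$ rounds. Suppose every job has a code in $\{0,\dots,M\}^{d_0}$, and every block has a forward representation of dimension $d'$ and size at most $M$. Then $W$ has a forward representation of dimension $\rho d_0+d'+O(q^2)$, whose size is bounded by a fixed polynomial in $M$, $q$ and $\rho d_0$.*

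*Proof.* We add coordinates in four steps.

*Step 1: run the codes.* Give each round $d_0$ coordinates. Number its jobs $g=1,2,\dots$, and translate the code of job $g$ by $gM\mathbf 1$. Nodes in no job of the round receive $0$. Let $S_i$ be the sum of node $i$'s coordinates in this round.

Consider a crossing pair $(i,j)$. If its nodes share no job of the round, their vectors are comparable coordinatewise, so the round contributes $0$ or $S_i-S_j$. If they share a job with $i\in L$, it contributes $c_j-A_{ij}$. If they share a job with $j\in L$, it contributes $c_i+S_i-S_j-A_{ij}$, because
$$D_1(x,y)-D_1(y,x)=\sum_kx_k-\sum_ky_k .$$
Which case occurs depends only on the cells of $i$ and $j$.

Summing over rounds, for cells $C<C'$ in different blocks, the energy on $C\times C'$ is
$$u(i)+v(j)-A_{ij}.$$
The integer functions $u,v$ depend on $(C,C')$. All of them are bounded in absolute value by a polynomially bounded integer $U$.

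*Step 2: remove $u$ and $v$.* For each such pair $C<C'$, add two coordinates.

- The first equals $U-u(i)$ on $C$, equals $0$ on $C'$ and on the cells before $C$, and equals $2U$ elsewhere.
- The second equals $U+v(j)$ on $C'$, equals $2U$ on $C$ and on the cells after $C'$, and equals $0$ elsewhere.

Together they contribute $2U-u(i)-v(j)$ on $C\times C'$. The first contributes zero to every other crossing pair that meets $C$, and the second contributes zero to every other crossing pair that meets $C'$. Their remaining contributions to crossing pairs depend only on the cells involved. The energy on each $C\times C'$ is now $\kappa(C,C')-A_{ij}$, for an integer $\kappa(C,C')\ge0$.

*Step 3: equalize the constants.* For each such pair, add a coordinate equal to $\kappa(C,C')$ on $C\cup C'$ and $0$ elsewhere. Let $\psi(C)$ be the sum of $\kappa$ over all such pairs that contain $C$, in either position. The new coordinates contribute $\psi(C)-\kappa(C,C')$ in total on $C\times C'$, so the energy there becomes $\psi(C)-A_{ij}$.

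Let $\Psi=\max_C\psi(C)$. For each cell $C$, add a coordinate equal to $\Psi-\psi(C)$ on $C$ and $0$ elsewhere. Every crossing pair now has energy $\Psi-A_{ij}$. Let $J$ be the largest energy of any pair at this point. Both $\Psi$ and $J$ are polynomially bounded.

*Step 4: insert the blocks.* Set $\tau=\Psi+M(M+J+1)$. For each block, add a coordinate equal to $\tau-\Psi$ on that block and $0$ elsewhere. Crossing pairs now have energy $\tau-A_{ij}$, and pairs within a block are unaffected.

Let $\tau_a$ be the threshold of the given representation of block $a$. Multiply its vectors by
$$\lambda_a=\lfloor\tau/\tau_a\rfloor\ge M+J+1,$$
and translate them by $a\tau M\mathbf 1$. Place all blocks in the same $d'$ new coordinates. Later blocks dominate earlier ones, so crossing pairs are unaffected.

An edge within block $a$ has total energy at most $\lambda_a(\tau_a-1)+J\le\tau-1$. A forward non-edge within the block has energy at least $\lambda_a(\tau_a+1)\ge\tau-M+\lambda_a\ge\tau+1$. This is a forward representation with the stated dimension and size. ∎

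**Lemma 4.** *Every ordered set of $B\ge2$ nodes has a forward representation of dimension $O(B)$ and size $B^{O(1)}$.*

*Proof.* Let $s=\lceil B^{1/3}\rceil$. We treat sets of $s^e$ nodes for $e=0,1,2,3$ in turn. A singleton has dimension $0$ and threshold $1$.

For $e\ge1$, form $s$ blocks of $s^{e-1}$ nodes, each consisting of one cell. In round $r\in\mathbb Z_s$, pair the distinct blocks $a,a'$ with $a+a'\equiv r \pmod s$, and use trivial codes. Lemma 3 increases the dimension by $s^e+O(s^2)$. Three applications give dimension $O(s^3)=O(B)$ and polynomial size. ∎

### B.2 Proof of Theorem 1

Let $K=\lceil\log^2n\rceil$ and $b=\lceil n/(2K^2)\rceil$. Pad the DAG to $2K^2b=(1+o(1))n$ nodes. Divide the topological order into $2K$ blocks, indexed by $\mathbb Z_{2K}$. Divide each block into $K$ cells of size $b$, indexed by $\mathbb Z_K$.

In every job, $L$ will be a whole block and $R$ a single cell. Since $|L|=Kb\le b^2$ for large $n$, Lemma 1(a) provides codes of dimension $d_0=(3/2+o(1))\,b/\log b$.

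For each $c\in\{0,\dots,K-1\}$ and $r\in\mathbb Z_K$, form a round containing the following jobs for $u=1,\dots,K-1$:

- block $c+u$ with cell $r+u$ of block $c$;
- block $c+K+u$ with cell $r+u$ of block $c+K$.

The jobs in a round are disjoint. These $K^2$ rounds cover, exactly once, each pair of nodes whose blocks are at cyclic distance between $1$ and $K-1$.

To cover distance $K$, add one round for each $r\in\mathbb Z_K$. It pairs block $c+K$ with cell $r$ of block $c$, for all $c\in\{0,\dots,K-1\}$.

Lemma 4 represents each block in dimension $O(Kb)$. Lemma 3 now gives a forward representation of size $n^{O(1)}$ and dimension
$$K(K+1)d_0+O(Kb)+O(K^4)=\left(\frac34+o(1)\right)\frac n{\log n}.$$

Finally, give node $i$ one more coordinate, equal to $(\tau+1)i$. It contributes zero to forward pairs and at least $\tau+1$ to backward pairs. The result represents the DAG, and (1) gives the box embedding. ∎

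### B.3 Proof of Proposition 2

The claim for POE is part of Theorem 1. Let $S=n^{O(1)}$ bound the coordinates and threshold, and apply (1) to $\phi/S$. The right endpoints lie in $[1/e,1]$, and every energy is at least $1/S$ away from $\tau/S$.

Round each right endpoint with error at most $\delta=1/(100dS)$, which takes $O(\log n)$ bits. Its natural logarithm changes by at most $3\delta$. Each energy therefore changes by at most $6d\delta<1/S$, and the represented graph is unchanged.

For the lower bound, there are $2^{\binom n2}$ DAGs with a given topological order. ∎

## C Proof: Order Embeddings of All DAGs

Pad $n$ to a power of two. We construct, by induction, real vectors whose $D_2$ energy is below $1$ on edges and above $1$ on all other forward pairs. Let $F(n)$ be the dimension used, with $F(1)=0$.

Split the topological order into halves $L<R$, and represent both in the same $F(n/2)$ coordinates. Translate $R$ by a large multiple of $\mathbf 1$, so that all pairs in $L\times R$ have energy zero.

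Take $x_i,y_j,c_j$ from Lemma 1(b), or from the trivial code when $n$ is bounded. For small $\lambda>0$, append
$$(\lambda x_i,\ 0)\ \text{ to each } i\in L,\qquad \Big(\lambda y_j,\ -\sqrt{1-\lambda^2c_j}\Big)\ \text{ to each } j\in R .$$
A pair in $L\times R$ now has energy $1+\lambda^2(D_2(x_i,y_j)-c_j)$, which is strictly on the correct side of $1$. The new contributions within each half tend to zero with $\lambda$. For small $\lambda$, the strict inequalities within the halves therefore persist.

Thus $F(n)\le F(n/2)+O(n/\log n)$, and so $F(n)=O(n/\log n)$. A last coordinate, equal to $2i$ at node $i$, puts all backward pairs above the threshold. This proves Theorem 2. ∎

## D Counting Bounds

We use two standard facts.

**Warren's theorem [26].** If $m\ge N$, then $m$ real polynomials of degree at most $k$ in $N$ variables take at most $(4ekm/N)^N$ sign vectors in $\{\pm1\}^m$. By repeating polynomials, we may always take $m=n^2$ below.

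**Union bound.** Let $\mathcal F$ be a family of $2^{o(n^2)}$ sets of forward pairs, chosen independently of $\mathbf G_n$. Then, with probability $1-o(1)$,
$$\max_{F\in\mathcal F}\Big|\sum_{(i,j)\in F}A_{ij}\Big|=o(n^2).\tag{3}$$
Indeed, by Hoeffding's inequality, each sum exceeds $\delta n^2$ in absolute value with probability at most $2e^{-\delta^2n^2}$.

*Proof of Theorem 3.* Fix $c>0$ and let $d=\lfloor cn/\log n\rfloor$. Embeddings of smaller dimension can be padded to dimension $d$.

For POE and OE, fix an ordering of the nodes in each coordinate, breaking ties arbitrarily. There are at most $(n!)^d$ choices. Each $\mathrm E(i,j)-\tau$ is then a polynomial of degree at most $2$ in $nd+1$ variables. The number of represented graphs is at most
$$(n!)^d\,(8en/d)^{nd+1}=2^{(c+o(1))n^2}.$$
For $c<1/2$, this is a vanishing fraction of the $2^{\binom n2}$ equally likely values of $\mathbf G_n$.

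For boxes, fix an ordering of the $2n$ endpoints in each coordinate. Every overlap length is then zero or a fixed difference of endpoints. With $\theta=e^{-\tau}$, the pair $(i,j)$ is decided by the sign of
$$\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))-\theta\,\mathrm{Vol}(\mathrm{Box}(j)).$$
This is a polynomial of degree at most $d+1$ in $2nd+1$ variables. The number of represented graphs is at most
$$((2n)!)^d\,(4en)^{2nd+1}=2^{(4c+o(1))n^2},$$
which is a vanishing fraction for $c<1/8$. ∎

*Proof of Proposition 1.* Predictions are signs of the quadratics $u_i\cdot v_j-\theta$ in $2nd+1$ variables. By Warren's theorem, there are $2^{O(nd\log(n/d))}=2^{o(n^2)}$ possible sets $F$ of predicted forward pairs.

Let $N=\binom n2$. By (3), each such set contains $|F|/2+o(n^2)$ edges, and $|E|=N/2+o(n^2)$. Predicting backward pairs can only lower F1, so
$$\mathrm{F1}\le\frac{|F|+o(n^2)}{|F|+N/2+o(n^2)}\le\frac23+o(1).\qquad∎$$

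## E Proofs for the Training Objectives

*Proof of Lemma 2.* Let $S\subseteq[n]^2$ be shattered by $\mathcal H_d$. Call $T\subseteq S$ a *trace* if
$$T=\{(i,j)\in S:\alpha_i>\beta_j\}$$
for some $\alpha,\beta\in\mathbb R^n$. By increasing $\beta$ slightly, we may assume that $\alpha_i\ne\beta_j$ for all $i,j$.

The trace $T$ is then the unique subset of $S$ that maximizes $\sum_{(i,j)\in T}(\alpha_i-\beta_j)$. This sum depends only on the numbers of elements in each row and column. Hence a trace is determined by its row and column counts.

The number of traces with $t$ elements is therefore at most
$$\binom{t+n-1}{t}^2\le\big(4^n(4/3)^t\big)^2,$$
where the inequality follows from $\sum_t\binom{t+n-1}{t}(3/4)^t=4^n$.

Let $Z$ be a uniformly random subset of $S$. The probability that $Z$ contains a trace with at least $60n$ elements is at most
$$\sum_{t\ge60n}16^n(8/9)^t=9\cdot16^n(8/9)^{60n}\le9\cdot2^{-6n}<\tfrac12,$$
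since $(8/9)^6<1/2$. Also, $|Z|\ge|S|/2$ with probability at least $1/2$. We can thus fix a set $Z$ with $|Z|\ge|S|/2$ that contains no such trace.

Since $S$ is shattered, $Z=S\setminus F$ for some $F\in\mathcal H_d$. So $Z$ is a union of $d$ traces, one for each coordinate. Each has fewer than $60n$ elements, which gives $|S|\le2|Z|\le120nd$. ∎

*Proof of Theorem 4.* By the Sauer–Shelah lemma [20], a family of VC dimension at most $v$ on $N\ge v$ points has at most $(eN/v)^v$ members. Lemma 2 therefore gives $|\mathcal H_{d'}|=2^{o(n^2)}$ whenever $d'=o(n)$. So (3) applies to $\mathcal H_{d'}$, restricted to forward pairs.

For a cone embedding with exponent $p$, take independent nonnegative variables $\zeta_k$ with $\Pr[\zeta_k\ge s]=e^{-s^p}$ for $s\ge0$. Then
$$P_{ij}=\Pr\big[\phi(i)_k-\zeta_k\le\phi(j)_k\text{ for all }k\big].$$
For a box embedding, take a uniform point $X_j$ in each $\mathrm{Box}(j)$. Then $P_{ij}=\Pr[X_j\in\mathrm{Box}(i)]$, and this event is a conjunction of $2d$ comparisons.

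In each case, $P_{ij}=\Pr[(i,j)\in F]$ for a random $F\in\mathcal H_{2d}$. For a fixed integer $r\ge1$, intersecting $r$ independent copies of $F$ expresses $P_{ij}^r$ in the same way over $\mathcal H_{2rd}$. Hence, with probability $1-o(1)$, every embedding satisfies
$$\Big|\sum_{i<j}A_{ij}P_{ij}^r\Big|\le\max_{F\in\mathcal H_{2rd}}\Big|\sum_{(i,j)\in F,\ i<j}A_{ij}\Big|=o(n^2).$$
The case $r=0$ follows directly from (3).

This proves the theorem for polynomials $f$. Given a continuous $f$ and $\delta>0$, choose a polynomial within $\delta$ of $f$ on $[0,1]$. Replacing $f$ by it changes the normalized sum by at most $\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 1.* (1) The probability assigned to the correct label of $(i,j)$ is $\tfrac12+A_{ij}(P_{ij}-\tfrac12)$. By Theorem 4 its average is $\tfrac12+o(1)$. Jensen's inequality bounds the average of its negative logarithm below by $\ln2-o(1)$.

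(2) Rescale the embedding so that $\gamma=1$. The loss on $(i,j)$ is at least
$$\tfrac12+A_{ij}\big(\min(\mathrm E(i,j),1)-\tfrac12\big).$$
Since $\min(\mathrm E,1)$ is a continuous function of $e^{-\mathrm E}\in[0,1]$, Theorem 4 applies.

(3) Rescale so that $\tau=1$, and apply Theorem 4 to $\max(1-\mathrm E,-1)$. In an exact representation,
$$A_{ij}\max\big(1-\mathrm E(i,j),-1\big)=\min\big(|1-\mathrm E(i,j)|,1\big).$$
The average of this nonnegative quantity is $o(1)$, and Markov's inequality completes the proof. ∎

The argument for (1) also gives the loss bound for vectors in the table of §1. A matrix of sigmoids is an average of thresholded inner-product matrices, and these were counted in Proposition 1. Conversely, vectors in dimension $n$ realize every matrix of logits.

*Proof of Proposition 3.* Let $0<\varepsilon<1/2$. In coordinate $k\in[n]$, give node $v$ the interval
$$
I_v=\begin{cases}
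[-\varepsilon^{v},\ \varepsilon^{v}] & v>k,\\
[-\varepsilon^{k},\ \varepsilon^{k+1}] & v=k,\\
[-\varepsilon^{k},\ \varepsilon^{v}] & v<k,\ (v,k)\in E,\\
[-\varepsilon^{k+1},\ \varepsilon^{v}] & v<k,\ (v,k)\notin E.
\end{cases}
$$
For $i<j$, consider the ratio $|I_i\cap I_j|/|I_j|$.

- If $j>k$, it equals $1$.
- If $j<k$, it is at least $1/(1+\varepsilon)$.
- If $j=k$, it equals $1$ when $(i,j)\in E$, and is at most $2\varepsilon$ otherwise.

For $i>j$, the ratio is at most $|I_i|/|I_j|\le2\varepsilon$.

Multiplying over coordinates gives $P_{ij}\ge(1+\varepsilon)^{-n}$ on edges, and $P_{ij}\le2\varepsilon$ on all other pairs of distinct nodes. Letting $\varepsilon\to0$ proves the claim. ∎
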